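# On exercise rules for Bermudan options with many exercise dates in case of estimated financial models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression based Monte Carlo methods compute an exercise rule in an estimated model, but the rule is applied in the true model. We determine how accurately the volatility must be estimated when the maturity is fixed and the number $T$ of equidistant exercise dates grows. We consider bounded Lipschitz payoffs in nondegenerate Black-Scholes and Merton models. For every rule which uses only the date and the current prices, the expected payoff is Lipschitz continuous in the parameters with a constant of order $\log\log T$, although the corresponding constant for the law of the sampled path is of order $\sqrt T$. In the Black-Scholes model the order $\log\log T$ is sharp. For options with positive time value and consistent parameter estimates, asymptotic optimality of all such rules carries over to the true model if and only if the variance is underestimated by at most $O(1/\log\log T)$.

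*AMS classification:* Primary 60G40, 91G60; secondary 35K05, 65C05.

*Key words and phrases:* American options, consistency, exercise rules, law of the iterated logarithm, regression based Monte Carlo methods, robustness.

## 1 Introduction

We consider a Bermudan option with maturity $1$ and exercise dates $t_k=k/T$ $(k=0,\dots,T)$. Let $f$ be the discounted payoff function, and let $X$ be the log price process, whose distribution depends on a parameter $\theta$. The price of the option is

$$V_\theta=\sup_\tau \mathbf E_\theta\{f(\tau,X_\tau)\},$$

where $\tau$ ranges over the stopping times with values in $\{t_0,\dots,t_T\}$. It is optimal to stop as soon as the payoff is at least the continuation value. Regression based Monte Carlo methods estimate the continuation values from simulated paths and insert the estimates into this rule (cf. Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001)).

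In practice the paths are simulated with an estimate $\hat\theta_n$ of $\theta$. For fixed $T$, Fromkorth and Kohler (2012) proved that spline estimates with Lipschitz constant $\gamma_n$ remain consistent in this situation. They require that $\gamma_n$ times the volatility error and $\gamma_n^2$ times the error in the jump intensity tend to zero. In their simulations the variance per period of the diffusion part of the Merton model is proportional to $1/T$. This suggests the following question. *How accurate must $\hat\theta_n$ be, in terms of $T$, for a rule which is good in the estimated model to be good in the true model?*

Two standard arguments give partial answers. Adding up the errors of the continuation values, as in Belomestny (2011), costs a factor $T$. Comparing the laws of the sampled paths in total variation costs a factor $\sqrt T$. For history dependent rules the latter cannot be improved in general, since such a rule can compute the realized variance. Driving both models by the same Wiener process compares the prices, but not the payoffs of a given rule, since the rule stops at different times on the two paths.

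We show that for rules based on the current prices the correct factor is $\log\log T$. No regularity of the exercise regions is needed, so the result applies to any regression estimate. We also obtain a necessary and sufficient condition for consistency in the true model. It restricts only underestimation of the volatility.

The closest earlier results known to us are the following. Optimal stopping values are continuous in the adapted weak topology (Backhoff-Veraguas et al. (2020)). Kara and Yüksel (2020) and Pradhan and Yüksel (2022) give conditions under which optimal controls of approximating models become optimal in the true model. Ibáñez and Paraskevopoulos (2010) show that shifting an exercise boundary has a cost of second order. Rigby, Frey and Schlögl (2026) study misspecified exercise rules for the put numerically. For independent offers, Russo, Zeevi and Zhang (2021) found an asymmetry between over- and underestimation.

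Our proofs use classical energy estimates for parabolic equations. Our counterexamples use the square root boundaries known from Petrovsky (1935) and Darling and Erdős (1956). Lemma 3 is related to the fact that thermal capacities for different diffusion coefficients are comparable (cf. Lanconelli (1975)). That comparison holds up to a constant factor, whereas we need bounds on derivatives with respect to the coefficient.

Section 2 defines the models and the rules, Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the models and the exercise rules

Let $W$ be a $d$-dimensional Wiener process, let $r$ be the riskless rate, and set

$$X_t=x_0+b(\theta)t+a^{1/2}W_t+Z_t .$$

We consider two models.

* In the *Black-Scholes model*, $\theta=a$ is a positive definite matrix, $Z=0$ and $b_i(\theta)=r-a_{ii}/2$.
* In the *Merton model*, $d=1$ and $\theta=(a,\lambda,m,\delta)$ with $a,\lambda,\delta>0$. The process $Z$ is independent of $W$ and compound Poisson, with intensity $\lambda$ and $N(m,\delta^2)$ jumps. The drift is $b(\theta)=r-a/2-\lambda(e^{m+\delta^2/2}-1)$.

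We regard $\theta$ as a vector in $\mathbb R^p$. Throughout, $\theta$ and $\hat\theta$ belong to a compact convex set $\Theta$ of such parameters, and **$f:[0,1]\times\mathbb R^d\to\mathbb R$ is bounded and Lipschitz continuous**. We write $f_k=f(t_k,\cdot)$. For matrices, $|\cdot|$ is the spectral norm and $\lambda_{\max}$ the largest eigenvalue. The letter $C$ denotes constants which depend only on $f,\Theta,r$ and $d$, unless stated otherwise.

Value functions and continuation values are defined by $V_{\theta,T}=f_T$ and

$$q_{\theta,k}(x)=\mathbf E_\theta\{V_{\theta,k+1}(x+X_{t_{k+1}}-X_{t_k})\},\qquad V_{\theta,k}=\max\{f_k,q_{\theta,k}\}.$$

By induction they are bounded and Lipschitz continuous with the same constants as $f$. We have $V_\theta=V_{\theta,0}(x_0)$.

A *Markov rule* is a tuple $D=(D_0,\dots,D_{T-1})$ of Borel sets. It stops at the first date $t_k$ with $X_{t_k}\in D_k$, and at time $1$ if there is none. Denoting this time by $\tau$, we define the expected payoff and the *regret* by

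$$J_\theta(D)=\mathbf E_\theta\{f(\tau,X_\tau)\},\qquad R_\theta(D)=V_\theta-J_\theta(D).$$

The rule $D^\theta$ with $D^\theta_k=\{q_{\theta,k}\le f_k\}$ has regret zero under $\theta$.

Arbitrary estimates $\hat q_k$ define a Markov rule by $D_k=\{\hat q_k\le f_k\}$. Its regret in the estimated model satisfies the well-known bound

$$R_{\hat\theta}(D)\le\sum_{k=0}^{T-1}\mathbf E_{\hat\theta}\,|\hat q_k(X_{t_k})-q_{\hat\theta,k}(X_{t_k})|$$

(cf. Belomestny (2011)). Thus $R_{\hat\theta}(D)$ is an error of simulation and regression within a known model. We do not analyze it here, and ask instead how it controls $R_\theta(D)$. Our upper bounds are uniform in $D$, so they also apply conditionally on the data from which $\hat\theta$ and $D$ were computed.

## 3 Main results

Set

$$L_T=\log(e+\log T).$$

### 3.1 The expected payoff of a Markov rule

**Theorem 1.** *In both models we have, for all $T$, all Markov rules $D$ and all $\theta,\hat\theta\in\Theta$,*

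$$|J_\theta(D)-J_{\hat\theta}(D)|\le C\big(|\theta-\hat\theta|+L_T\,|a-\hat a|\big).$$

*The second partial derivatives of $\theta\mapsto J_\theta(D)$ are bounded in absolute value by $CL_T^2$. If $t_*\in(0,1)$ and $D_k=\emptyset$ whenever $0<t_k<t_*$, then $L_T$ may be replaced by $\log(e+\log(1/t_*))$.*

The factor $L_T$ is therefore caused only by the dates close to zero. It cannot be improved.

**Theorem 2.** *Consider the Black-Scholes model and assume $\mathbf E_\theta\{f(1,X_1)\}\ne f(0,x_0)$. There are $c,\epsilon_0,T_0>0$, which may depend on $\theta$ and $x_0$, such that for $T\ge T_0$ and $|a-\hat a|\le\epsilon_0$*

$$\sup_D|J_\theta(D)-J_{\hat\theta}(D)|\ge c\cdot\min\{1,L_T|a-\hat a|\}.$$

### 3.2 The regret in the true model

For the exactly optimal rule of the estimated model the factor $L_T$ disappears. For arbitrary rules, the parameter error contributes only a term of second order on average.

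**Theorem 3.** *In both models the following holds for all $T$.*

**a)** *For all $\theta,\hat\theta\in\Theta$ we have $|V_\theta-V_{\hat\theta}|\le C|\theta-\hat\theta|$ and $R_\theta(D^{\hat\theta})\le C|\theta-\hat\theta|$.*

**b)** *Let $\Theta_0$ be a compact subset of the interior of $\Theta$. There are $C,\epsilon_0>0$, which depend also on $\Theta_0$, such that for $0<\epsilon\le\epsilon_0$*

$$\int_{\Theta_0}\ \sup_{|\hat\theta-\theta|\le\epsilon}\ \sup_D\ \big(R_\theta(D)-2R_{\hat\theta}(D)\big)\,d\theta\le C\,L_T^2\,\epsilon^2 .$$

Part b) needs no margin condition. The average cannot be replaced by a supremum. Indeed, near a parameter at which $q_{\theta,0}(x_0)$ crosses $f(0,x_0)$ with nonzero slope, an error $\epsilon$ can cause a regret of order $\epsilon$.

### 3.3 A necessary and sufficient condition for consistency

Now the option has $T_n$ periods, and $V$, $J$ and $R$ depend on $n$ through $T_n$.

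**Theorem 4.** *In either model, let $\hat\theta_n\to\theta$ and let $(T_n)$ be any sequence in $\mathbb N$. Assume that the time value is positive in the sense that*

$$v_0=\liminf_{n\to\infty}\,(V_\theta-f(0,x_0))>0 .$$

*Then the following statements are equivalent.*

(i) *For every sequence of Markov rules, $R_{\hat\theta_n}(D^{(n)})\to0$ implies $R_\theta(D^{(n)})\to0$.*

(ii) $\displaystyle\limsup_{n\to\infty}\ L_{T_n}\cdot\lambda_{\max}(a-\hat a_n)<\infty$.

*If* (ii) *fails, there are Markov rules with $R_{\hat\theta_n}(D^{(n)})\to0$ and $J_\theta(D^{(n)})\to f(0,x_0)$ along a subsequence. These rules lose the whole time value in the true model.*

Condition (ii) involves neither the regression estimate nor the jump parameters. It holds for every sequence $(T_n)$ if $\hat a_n-a$ is positive semidefinite.

Our results do not cover the GARCH model of Fromkorth and Kohler (2012), whose extended state records past squared innovations.

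## 4 Proofs

### 4.1 Auxiliary lemmas

Let $\gamma$ be the standard normal distribution on $\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\gamma)$, and $\bar\phi=\langle\phi,1\rangle$. The operator $\mathcal L=\frac12(\Delta-y\cdot\nabla)$ satisfies $\langle\phi,\mathcal L\psi\rangle=-\frac12\langle\nabla\phi,\nabla\psi\rangle$.

Fix a symmetric matrix $B$ with $|B|\le1$, and set

$$\mathcal B=\tfrac12\sum_{i,j}B_{ij}\partial_i\partial_j,\qquad \ell(y)=\tfrac12(y^TBy-\operatorname{tr}B).$$

The adjoint of $\mathcal B$ is $\mathcal B^*\phi=\mathcal B\phi-By\cdot\nabla\phi+\ell\phi$. The polynomials $\ell=\mathcal B^*1$ and $\mathcal B^*\ell$ have mean zero, and

$$\mathcal L\ell=-\ell,\qquad \mathcal L\mathcal B^*\ell=-2\mathcal B^*\ell .$$

The Gaussian Poincaré inequality $\|\phi-\bar\phi\|\le\|\nabla\phi\|$ and the identity $\|y\phi\|^2=d\|\phi\|^2+2\langle y\phi,\nabla\phi\rangle$ give

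$$\|(1+|y|)(\phi-\bar\phi)\|\le C\|\nabla\phi\|.\tag{1}$$

Integration by parts yields $\langle\phi,\mathcal B\psi\rangle=\frac12\langle y\phi-\nabla\phi,B\nabla\psi\rangle$. Applying this to $\phi-\bar\phi$ and to $1$, we get

$$\big|\langle\phi,\mathcal B\psi\rangle-\bar\phi\,\langle\ell,\psi\rangle\big|\le C\|\nabla\phi\|\,\|\nabla\psi\|,\qquad|\langle\ell,\psi\rangle|\le C\|\nabla\psi\|.\tag{2}$$

Next fix $\Lambda\ge0$, finitely many times $s_1<s_2<\dots$ in $[-\Lambda,0]$ and Borel sets $A_k$. Put $L=\log(e+\Lambda)$ and $U_t=a^{1/2}W_t$. For $s\le0$ define

$$g^a(s,y)=\mathbf P\big\{e^{-s_k/2}U_{e^{s_k}}\in A_k\text{ for all }s_k\le s\ \big|\ e^{-s/2}U_{e^s}=y\big\}.$$

Then $g^a=1$ before $s_1$, and $g^a$ is multiplied by $1_{A_k}$ at time $s_k$. In between, the formula for the Brownian bridge gives

$$g^a(s+h,y)=\mathbf E\,g^a\big(s,e^{-h/2}y+\sqrt{1-e^{-h}}\,a^{1/2}\xi\big),\qquad\xi\sim\gamma .\tag{3}$$

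Let $g$, $u$ and $w$ be the derivatives of order $0$, $1$ and $2$ of $g^{I+\varepsilon B}$ at $\varepsilon=0$. All three are multiplied by $1_{A_k}$ at $s_k$, and $u=w=0$ before $s_1$. Between the $s_k$ we have

$$\partial_sg=\mathcal Lg,\qquad\partial_su=\mathcal Lu+\mathcal Bg,\qquad\partial_sw=\mathcal Lw+2\mathcal Bu .\tag{4}$$

No regularity of the sets $A_k$ is needed for the calculations below. Differentiating the kernel in (3) with respect to $\varepsilon$ inserts a polynomial in $\xi$ with mean zero. Hence $g,u,w$ are bounded, and between the $s_k$ they are smooth with bounded spatial derivatives. By Lebesgue's differentiation theorem, they converge almost everywhere to their values at $s_k$ as $s\downarrow s_k$. We may therefore integrate over compact subintervals and pass to the limit. Integrals with respect to $s$ without stated limits extend over $[-\Lambda,0]$.

Put $\kappa_k=g(s_k-)-g(s_k)\ge0$ and $\pi=\sum_k\bar\kappa_k=1-\bar g(0)$. If $H$ is a polynomial with $\mathcal LH=-\beta H$ and $\beta>0$, then (4) implies

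$$\langle H,g(s)\rangle=-\sum_{s_k\le s}e^{-\beta(s-s_k)}\langle H,\kappa_k\rangle.\tag{5}$$

The first lemma is the source of the iterated logarithm.

**Lemma 1.** *Let $\nu$ be the measure with density $\sum_k\kappa_k+\int|\nabla g|^2ds$ with respect to $\gamma$. Then $\nu(\mathbb R^d)\le3\pi$, and for $j\in\{2,4\}$ and $\rho\ge1$*

$$\int|y|^j\,d\nu\le C\big(\pi\rho^{j/2}+e^{L-\rho}\big).\tag{6}$$

*In particular,*

$$\int|y|^jd\nu\le CL^{j/2},\qquad\int|\langle\ell,g\rangle|\,ds\le CL,\qquad\int|\langle\mathcal B^*\ell,g\rangle|\,ds\le CL^2 .\tag{7}$$

**Proof.** Let $\omega=1$ or $\omega=e^{|y|^2/8}$. Between the $s_k$,

$$\frac d{ds}\langle g+g^2,\omega\rangle=\langle g+g^2,\mathcal L\omega\rangle-\langle|\nabla g|^2,\omega\rangle .$$

At $s_k$ the function $g+g^2$ drops by at least $\kappa_k$. Since $0\le g\le1$, it follows that

$$\int\omega\,d\nu\le\langle2-g(0)-g(0)^2,\omega\rangle+2\Lambda\langle|\mathcal L\omega|,1\rangle .$$

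The right side is at most $3\pi$ for $\omega=1$, and at most $Ce^L$ for $\omega=e^{|y|^2/8}$. On the set $\{|y|^2>16\rho\}$ we have $|y|^j\le Ce^{-\rho}e^{|y|^2/8}$. This proves (6). Choosing $\rho=L$ gives the first bound in (7), and the other two follow from it by integrating (5). □

We also need a backward equation. For $s_*\in[-\Lambda,0]$, define $v$ on $[-\Lambda,s_*]$ as follows. Start from the function $1$ at time $s_*$, solve $\partial_sv=-\mathcal Lv$ backwards, and multiply by $1_{A_k}$ on passing each $s_k\le s_*$. After reversal of time, $v$ is a function of the same kind as $g$. So *Lemma 1 also holds for $v$*. If $s_*=0$, the value of $\pi$ is the same for $v$ and $g$, because $\langle g,v\rangle$ is constant.

Suppose that $\phi$ vanishes before $s_1$, is multiplied by $1_{A_k}$ at $s_k$, and solves $\partial_s\phi=\mathcal L\phi+F$ in between. Then $\langle\phi,v\rangle$ has no jumps and has derivative $\langle F,v\rangle$. Therefore

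$$\bar\phi(s_*)=\int_{-\Lambda}^{s_*}\langle F,v\rangle\,ds .\tag{8}$$

**Lemma 2.** *For every $s\le0$,*

$$\|u(s)\|^2+\int\|\nabla u\|^2ds'\le CL^2,\qquad\|w(s)\|^2+\int_{s-1}^s\|\nabla w\|^2ds'\le CL^4 .$$

**Proof.** By (4) and (2),

$$\frac d{ds}\|u\|^2=-\|\nabla u\|^2+2\langle u,\mathcal Bg\rangle\le-\tfrac12\|\nabla u\|^2+2\|u\|\,|\langle\ell,g\rangle|+C\|\nabla g\|^2 .$$

Multiplication by $1_{A_k}$ does not increase $\|u\|$. With $S=\sup_s\|u(s)\|<\infty$, Lemma 1 gives

$$\|u(s)\|^2+\tfrac12\int_{-\Lambda}^s\|\nabla u\|^2ds'\le CLS+C .$$

Hence $S\le CL$, and the first assertion follows.

Next we bound the mean of $w$. We have

$$(\partial_s-\mathcal L)(\ell u)=\ell\,\mathcal Bg+\ell u-By\cdot\nabla u,$$

and consequently

$$(\partial_s-\mathcal L)(w+2\ell u)=2\mathcal B^*u+2\ell\,\mathcal Bg .$$

Applying (8) to $w+2\ell u$ yields

$$\bar w(s_*)=-2\langle\ell,u(s_*)\rangle+2\int_{-\Lambda}^{s_*}\langle u,\mathcal Bv\rangle\,ds+2\int_{-\Lambda}^{s_*}\langle\ell v,\mathcal Bg\rangle\,ds .$$

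The first term is at most $CL$ in absolute value. For the second, (2) gives

$$|\langle u,\mathcal Bv\rangle|\le S\,|\langle\ell,v\rangle|+C\|\nabla u\|\,\|\nabla v\|,$$

whose integral is at most $CL^2$ by Lemma 1 for $v$.

For the third term put $\phi=\ell\,(v-\bar v)$. Then $|\bar\phi|\le C$, and $\|\nabla\phi\|\le C\|(1+|y|^2)\nabla v\|$ by (1). Using $\ell v=\bar v\ell+\phi$ and (2), we get

$$|\langle\ell v,\mathcal Bg\rangle|\le|\langle\mathcal B^*\ell,g\rangle|+C|\langle\ell,g\rangle|+C\|(1+|y|^2)\nabla v\|\,\|\nabla g\| .$$

By Lemma 1 for $g$ and for $v$, the integral of this is at most $CL^2$. Thus $\sup_s|\bar w(s)|\le CL^2$.

Finally, (4), (2) and the inequality $\|\nabla w\|^2\ge\|w\|^2-\bar w^2$ imply

$$\begin{aligned}\frac d{ds}\|w\|^2&\le-\|\nabla w\|^2+C(|\bar w|+\|\nabla w\|)\|\nabla u\|\\&\le-\tfrac14\|w\|^2-\tfrac14\|\nabla w\|^2+2\bar w^2+C\|\nabla u\|^2 .\end{aligned}$$

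Again the jumps of $\|w\|^2$ are nonpositive. Gronwall's inequality gives

$$\|w(s)\|^2\le8\sup\bar w^2+C\int\|\nabla u\|^2ds'\le CL^4 .$$

Integrating the differential inequality over $[s-1,s]$ completes the proof. □

For general $a$, let $\pi(a)$ be the probability that $e^{-s_k/2}U_{e^{s_k}}\notin A_k$ for some $k$.

**Lemma 3.** *For covariance matrices $a,\hat a$ occurring in $\Theta$, and $\eta=\max\{\lambda_{\max}(a-\hat a),0\}$, we have*

$$\pi(a)\le C\,e^{C\eta L}\,\pi(\hat a)^{\exp(-C\eta)} .$$

**Proof.** The finite-dimensional distributions for different $a$ are equivalent, so we may assume that $\pi$ is positive everywhere. We have $1-\pi(a)=\int g^a(0,y)\,N(0,a)(dy)$. Hence the derivative $\pi'$ at $I$ in direction $B$ satisfies

$$-\pi'=\bar u(0)+\langle\ell,g(0)\rangle .$$

By (8) with $s_*=0$, by (2) and by Lemma 1,

$$\Big|\bar u(0)-\int\bar v\,\langle\ell,g\rangle\,ds\Big|\le C\int\|\nabla v\|\,\|\nabla g\|\,ds\le C\pi .$$

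Inserting (5), we obtain

$$\pi'\le C\pi+\sum_kc_k\langle\ell,\kappa_k\rangle,\qquad c_k=e^{s_k}+\int_{s_k}^0\bar v(s)e^{-(s-s_k)}ds\in[0,1].$$

Now $\ell\le\frac12\lambda_{\max}(B)^+|y|^2+d/2$. Therefore (6) with $\rho=L+\log(1/\pi)$ gives

$$\pi'\le C\pi\big(|B|+\lambda_{\max}(B)^+(L+\log(1/\pi))\big),$$

first for $|B|=1$ and then, by homogeneity, for all $B$.

After a linear change of variables, which changes only the sets $A_k$, this applies at $a_z=\hat a+z(a-\hat a)$ with $B=a_z^{-1/2}(a-\hat a)a_z^{-1/2}$. So $h(z)=\log(1/\pi(a_z))$ satisfies $h'\ge-C-C\eta(L+h)$ on $[0,1]$. Consequently $h(1)\ge e^{-C\eta}h(0)-C-C\eta L$, which is the assertion. □

The last auxiliary lemma is used for the lower bounds. For large $T$ set

$$N=\lfloor\sqrt{\log T}\rfloor,\qquad K=\lfloor T^{1/(2N)}\rfloor,\qquad\alpha_j=K^j/T\quad(j=1,\dots,N).$$

The $\alpha_j$ are exercise dates, and $\alpha_j\le T^{-1/2}$.

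**Lemma 4.** *Let $W^1$ be a real Wiener process and $M_T=\max_{j\le N}W^1_{\alpha_j}/\sqrt{\alpha_j}$. There are numbers $z_T\to\infty$ such that $L_T(M_T/z_T-1)$ is bounded in probability as $T\to\infty$.*

**Proof.** Put $\alpha_0=0$. The variables $\xi_j=(W^1_{\alpha_j}-W^1_{\alpha_{j-1}})/\sqrt{\alpha_j-\alpha_{j-1}}$ are independent and standard normal, and

$$\mathbf E\,|W^1_{\alpha_j}/\sqrt{\alpha_j}-\xi_j|\le2/\sqrt K .$$

Since $K\ge\lfloor e^{N/2}\rfloor$, we get $\mathbf E|M_T-\max_j\xi_j|\le CNe^{-N/4}$.

There are $z_T\sim\sqrt{2\log N}$ such that $\sqrt{2\log N}\,(\max_j\xi_j-z_T)$ converges to the Gumbel distribution (Leadbetter, Lindgren and Rootzén (1983), Theorem 1.5.3). The assertion follows because $2\log N\sim L_T$. □

### 4.2 A general result for a Wiener process without drift

Fix $c\ge0$ and write $|h|_c=\sup_xe^{-c|x|}|h(x)|$. For locally Lipschitz continuous functions $F=(F_0,\dots,F_T)$ define

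$$\|F\|_*=\max_k|F_k|_c+\max_k|\nabla F_k|_c+\sum_{k=0}^{T-1}|F_{k+1}-F_k|_c .$$

Let $\tau$ be the stopping time of a Markov rule applied to $U_t=a^{1/2}W_t$, and put $\Psi(a,F)=\mathbf E\{F_{T\tau}(U_\tau)\}$. For $0<t<1$, let $G(t,\cdot)$ be the density of $U_t$ on the event $\{\tau>t\}$.

**Lemma 5.** *Assume that the rule never stops in $(0,e^{-\Lambda})$, and let $L=\log(e+\Lambda)$. Then the derivatives of $\Psi(a,F)$ of order $j\in\{0,1,2\}$ with respect to $a$ are bounded by $CL^j\|F\|_*$. Furthermore,*

$$\int_0^1\!\!\int|\nabla G(t,x)|\,dx\,dt\le C .\tag{9}$$

*Here $C$ may depend on $c$.*

**Proof.** The case $\tau=0$ is trivial, so assume $\tau>0$. Between the exercise dates $G$ solves the heat equation with covariance $a$. Telescoping and integration by parts give

$$\begin{aligned}\Psi(a,F)=F_0(0)&+\sum_{k=0}^{T-1}\mathbf E\big\{1_{\{\tau>t_k\}}(F_{k+1}-F_k)(U_{t_k})\big\}\\&-\frac12\sum_{k=0}^{T-1}\int_{t_k}^{t_{k+1}}\!\!\int\nabla G\cdot a\nabla F_{k+1}\,dx\,dt .\end{aligned}\tag{10}$$

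The term $k=0$ of the first sum does not depend on $a$.

By a linear change of variables and polarization, it suffices to differentiate along $a=I+\varepsilon B$ at $\varepsilon=0$. Take as the $s_k$ the logarithms of the exercise dates in $[e^{-\Lambda},1)$, and as the $A_k$ the rescaled continuation regions. With $y=x/\sqrt t$ and the $N(0,a)$ density $\varphi_a$, we then have

$$G(t,x)=g^a(\log t,y)\,t^{-d/2}\varphi_a(y).$$

The derivatives of $\varphi_a$ with respect to $a$ and $y$ are polynomials times $\varphi_a$. Write $(g_0,g_1,g_2)=(g,u,w)$, and let $G_j$ be the $j$-th derivative of $G$ with respect to $\varepsilon$. The Cauchy-Schwarz inequality and Lemma 2 imply

$$\int e^{c|x|}|G_j|\,dx\le CL^j,\qquad\int e^{c|x|}|\nabla G_j|\,dx\le\frac C{\sqrt t}\Big(L^j+\sum_{i\le j}\|\nabla g_i(\log t)\|\Big).$$

By Lemmas 1 and 2, the integral of $\|\nabla g_i\|^2$ over any interval of length one is at most $CL^{2i}$. Hence

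$$\int_0^1t^{-1/2}\|\nabla g_i(\log t)\|\,dt=\int_{-\infty}^0e^{s/2}\|\nabla g_i(s)\|\,ds\le CL^i,$$

and so $\int_0^1\int e^{c|x|}|\nabla G_j|\,dx\,dt\le CL^j$. For $j=0$ this gives (9).

These bounds are uniform in the point $a$ at which we differentiate. By Fubini's theorem we may therefore differentiate (10) under the integral signs, and the assertion follows. □

### 4.3 Proof of Theorem 1

Condition on $Z$ and remove the drift $b=b(\theta)$ by the Cameron-Martin formula. The conditional expected payoff becomes $\Psi(a,F^{\theta,Z})$, where

$$F_k^{\theta,Z}(x)=f(t_k,x_0+Z_{t_k}+x)\exp\big(b^Ta^{-1}x-\tfrac12t_k\,b^Ta^{-1}b\big).$$

The rule applied to $U$ has exercise regions $D_k-x_0-Z_{t_k}$, which do not depend on $\theta$.

Take $c=1+\max_\Theta|a^{-1}b|$, and let $N_Z$ be the number of jumps of $Z$ in $[0,1]$. We have

$$\sup_x|f(t_{k+1},x+Z_{t_{k+1}})-f(t_k,x+Z_{t_k})|\le\frac CT+C\cdot1_{\{Z_{t_{k+1}}\ne Z_{t_k}\}} .$$

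It follows that $F^{\theta,Z}$ and its first two derivatives with respect to $\theta$ have norm $\|\cdot\|_*$ at most $C(1+N_Z)$.

In the Merton model, the jump times given $N_Z=j$ have a distribution which does not depend on $\theta$. The number and the sizes of the jumps have the joint density

$$\rho_\theta(j,y_1,\dots,y_j)=e^{-\lambda}\frac{\lambda^j}{j!}\prod_{i=1}^j\varphi_{\delta^2}(y_i-m).$$

Its derivatives of order at most two are $\rho_\theta$ times polynomials in $j$, $\sum_i(y_i-m)$ and $\sum_i(y_i-m)^2$. So they are integrable against $1+j$, uniformly on $\Theta$.

Now apply the product rule to $J_\theta(D)=\mathbf E_\theta\{\Psi(a,F^{\theta,Z})\}$, using that $\Psi$ is linear in $F$. By Lemma 5, each differentiation of the first argument of $\Psi$ costs a factor $CL$, and every other differentiation costs a constant. Choosing $\Lambda=\log T$ or $\Lambda=\log(1/t_*)$ gives all assertions. □

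### 4.4 Proof of Theorem 2

Let $\epsilon=|a-\hat a|>0$ and $b=b(\theta)$. Choose a unit vector $\zeta$ with $|\sigma^2-\hat\sigma^2|=\epsilon$, where $\sigma^2=\zeta^Ta\zeta$ and $\hat\sigma^2=\zeta^T\hat a\zeta$. For $z>0$, let $D(z)$ stop at the first $\alpha_j$ with

$$\zeta^T(X_{\alpha_j}-x_0-b\alpha_j)>z\sigma\sqrt{\alpha_j},$$

and at maturity if there is none. Put $\phi(z)=J_\theta(D(z))$.

Let $\Sigma$ and $\hat\Sigma$ be the Cholesky factors of $a$ and $\hat a$ in an orthonormal basis with first vector $\zeta$. Then $|\Sigma-\hat\Sigma|\le C\epsilon$, $\zeta^T\Sigma W=\sigma W^1$ and $\zeta^T\hat\Sigma W=\hat\sigma W^1$. Hence $D(z)$ applied to $x_0+bt+\hat\Sigma W_t$ stops at the same time as $D(z\sigma/\hat\sigma)$ applied to $x_0+bt+\Sigma W_t$. By the Lipschitz property of $f$, the two expected payoffs differ by at most $C\epsilon$. Replacing $b$ by $b(\hat\theta)$ changes the law of the path by at most $C\epsilon$ in total variation. Therefore

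$$|J_{\hat\theta}(D(z))-\phi(z\sigma/\hat\sigma)|\le C\epsilon .\tag{11}$$

Set $\Delta=|\mathbf E_\theta\{f(1,X_1)\}-f(0,x_0)|$. Under $\theta$, the rule $D(z)$ stops by time $T^{-1/2}$ if $M_T>z$, and at maturity otherwise. By Lemma 4 there is a constant $A$ such that, for large $T$,

$$\begin{aligned}|\phi(z)-f(0,x_0)|&\le\Delta/4&&\text{for }z\le z_Te^{-A/L_T},\\|\phi(z)-\mathbf E_\theta\{f(1,X_1)\}|&\le\Delta/4&&\text{for }z\ge z_Te^{A/L_T}.\end{aligned}$$

Since $|\log(\sigma/\hat\sigma)|\ge\epsilon/C$, a geometric progression with ratio $\sigma/\hat\sigma$ crosses the interval between these two ranges in at most $1+CA/(L_T\epsilon)$ steps. In doing so, $\phi$ changes by at least $\Delta/2$. Hence for some $z$ and a constant $c_1>0$,

$$|\phi(z)-\phi(z\sigma/\hat\sigma)|\ge c_1\min\{1,L_T\epsilon\}.$$

For large $T$ and small $\epsilon$, the error in (11) is at most half of this bound. □

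### 4.5 Proof of Theorem 3

**a)** Let $\tau$ be the stopping time of $D^{\hat\theta}$. For $t\in[t_k,t_{k+1})$ define

$$h(t,x)=\mathbf E_{\hat\theta}\{V_{\hat\theta,k+1}(x+X_{t_{k+1}}-X_t)\}.$$

Then $|h|+|\nabla h|\le C$ and $|\nabla^2h|\le C(t_{k+1}-t)^{-1/2}$. Moreover $\partial_th+\mathcal A_{\hat\theta}h=0$, where $\mathcal A_\theta$ denotes the generator of $X$ under $\theta$.

On $\{\tau>t_k\}$ we have $h(t_k,X_{t_k})=V_{\hat\theta,k}(X_{t_k})$, and at time $\tau$ the value function equals the payoff. Applying Dynkin's formula in each period, we get

$$J_\theta(D^{\hat\theta})-V_{\hat\theta}=\int_0^1\!\!\int G_\theta\cdot(\mathcal A_\theta-\mathcal A_{\hat\theta})h\,dx\,dt,$$

where $G_\theta(t,\cdot)$ is the density of $X_t$ on $\{\tau>t\}$ under $\theta$.

The drift and jump parts contribute at most $C|\theta-\hat\theta|$, because the drift and, in total variation, the Lévy measure are Lipschitz continuous in $\theta$. The diffusion part equals

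$$-\frac12\int_0^1\!\!\int\nabla G_\theta\cdot(a-\hat a)\nabla h\,dx\,dt .$$

Conditioning on $Z$ shows that $G_\theta$ is a mixture of translates of densities as in Lemma 5. So this term is at most $C|a-\hat a|$ in absolute value by (9).

We have shown that $|J_\theta(D^{\hat\theta})-V_{\hat\theta}|\le C|\theta-\hat\theta|$. In particular $V_\theta\ge V_{\hat\theta}-C|\theta-\hat\theta|$. Exchanging $\theta$ and $\hat\theta$ gives the first assertion, and the second follows.

**b)** By Theorem 1 there is $Q\le CL_T^2$ such that $J_\theta(D)+Q|\theta|^2$ is convex in $\theta$ for every $D$. So the supremum $\Phi(\theta)=V_\theta+Q|\theta|^2$ is convex too, and $|\Phi|\le CL_T^2$.

Write $\hat\theta=\theta+h$ with $|h|\le\epsilon$. The regret is nonnegative, and second differences of convex functions are nonnegative. Hence

$$\begin{aligned}R_\theta(D)-2R_{\hat\theta}(D)&\le R_\theta(D)-2R_{\theta+h}(D)+R_{\theta+2h}(D)\\&\le\Phi(\theta)-2\Phi(\theta+h)+\Phi(\theta+2h).\end{aligned}$$

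Subtract from $\Phi$ a supporting affine function at $\theta$, and call the result $\psi$. Then $\psi$ is convex and nonnegative with $\psi(\theta)=0$, so the last expression is at most $\psi(\theta+2h)$.

Let $\mathcal M$ denote averaging over the ball of radius $4\epsilon$. By convexity, $\psi(\theta+2h)$ is at most the mean of $\psi$ over the ball of radius $2\epsilon$ around $\theta+2h$. This mean is at most

$$2^p\mathcal M\psi(\theta)=2^p(\mathcal M\Phi-\Phi)(\theta).$$

Choose a smooth function $\chi\ge1_{\Theta_0}$ with compact support in the interior of $\Theta$. For small $\epsilon$ we have $\mathcal M\Phi-\Phi\ge0$ on this support, and

$$\int\chi\,(\mathcal M\Phi-\Phi)\,d\theta=\int\Phi\,(\mathcal M\chi-\chi)\,d\theta\le CL_T^2\epsilon^2 .$$

The integrand in the theorem is lower semicontinuous, hence measurable, and the proof is complete. □

### 4.6 Proof of Theorem 4

*(ii) implies (i).* Let $R_{\hat\theta_n}(D^{(n)})\to0$, and denote the stopping times by $\tau_n$. By Theorem 3 a), the time values under $\hat\theta_n$ also have lower limit $v_0$. In particular $\tau_n>0$ for large $n$.

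Fix $t_*\in(0,1)$, and let $t_k$ be the last date not exceeding $t_*$. On $\{\tau_n>t_*\}$, the conditional expected payoff under $\hat\theta_n$ given the path up to $t_k$ is at most $q_{\hat\theta_n,k}(X_{t_k})$. The function $q_{\hat\theta_n,k}$ is Lipschitz continuous, and the expectation of $q_{\hat\theta_n,k}(X_{t_k})$ is at most $V_{\hat\theta_n}$. Since $\mathbf E\sup_{t\le t_*}|X_t-x_0|\le C\sqrt{t_*}$, we get $q_{\hat\theta_n,k}(x_0)\le V_{\hat\theta_n}+C\sqrt{t_*}$ and then

$$R_{\hat\theta_n}(D^{(n)})\ge\mathbf P_{\hat\theta_n}\{\tau_n\le t_*\}\,\big(V_{\hat\theta_n}-f(0,x_0)\big)-C\sqrt{t_*}.$$

Consequently

$$\limsup_n\mathbf P_{\hat\theta_n}\{\tau_n\le t_*\}\le C\sqrt{t_*}/v_0 .\tag{12}$$

Let $\pi_n(\cdot)$ be the probability that $x_0+b(\theta)t_i+U_{t_i}\in D_i^{(n)}$ for some $0<t_i\le t_*$, as a function of the covariance of $U$. A jump occurs by time $t_*$ with probability at most $Ct_*$. Changing the drift costs at most $C|\hat\theta_n-\theta|$ in total variation. Hence

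$$\begin{aligned}\mathbf P_\theta\{\tau_n\le t_*\}&\le\pi_n(a)+Ct_*,\\\pi_n(\hat a_n)&\le\mathbf P_{\hat\theta_n}\{\tau_n\le t_*\}+Ct_*+C|\hat\theta_n-\theta|.\end{aligned}$$

By (ii) and Lemma 3 with $\Lambda=\log T_n$, we have $\pi_n(a)\le C'\pi_n(\hat a_n)^{1/2}$ for large $n$. Here and below, $C'$ depends neither on $n$ nor on $t_*$. Together with (12) this yields

$$\limsup_n\mathbf P_\theta\{\tau_n\le t_*\}\le C't_*^{1/4}.\tag{13}$$

Let $\tilde D^{(n)}$ be the rule $D^{(n)}$ with all exercise regions at dates up to $t_*$ replaced by the empty set. The two rules agree on $\{\tau_n>t_*\}$. By (12) and (13), their expected payoffs differ asymptotically by at most $C't_*^{1/4}$ in each of the two models.

The last part of Theorem 1 gives $J_\theta(\tilde D^{(n)})-J_{\hat\theta_n}(\tilde D^{(n)})\to0$. Since also $V_{\hat\theta_n}-V_\theta\to0$, we conclude that

$$\limsup_nR_\theta(D^{(n)})\le C't_*^{1/4}.$$

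Letting $t_*\to0$ proves (i).

*Failure of (ii).* Pass to a subsequence along which $L_{T_n}\lambda_{\max}(a-\hat a_n)\to\infty$, and use $D^{\hat\theta_n}$ for all other indices. Along the subsequence $T_n\to\infty$.

Let $\zeta_n$ be a unit eigenvector for the largest eigenvalue of $a-\hat a_n$. Put $\sigma_n^2=\zeta_n^Ta\zeta_n$ and $\hat\sigma_n^2=\zeta_n^T\hat a_n\zeta_n$, so that $L_{T_n}(\sigma_n-\hat\sigma_n)\to\infty$. Define $D^{(n)}$ by adding to the exercise region of $D^{\hat\theta_n}$ at each date $\alpha_j$ the half space

$$\Big\{x:\ \zeta_n^T(x-x_0)>z_{T_n}\sqrt{\alpha_j}\,\frac{\sigma_n+\hat\sigma_n}2\Big\}.$$

With probability tending to one there is no jump by time $T_n^{-1/2}$. The drift contributes only $O(T_n^{-1/4})$ to $\zeta_n^T(X_{\alpha_j}-x_0)/\sqrt{\alpha_j}$. By Lemma 4, the maximum of these quantities over $j$ is therefore

$$\sigma_nz_{T_n}\big(1+O_{\mathbf P}(1/L_{T_n})\big)\ \text{ under }\theta,\qquad\hat\sigma_nz_{T_n}\big(1+O_{\mathbf P}(1/L_{T_n})\big)\ \text{ under }\hat\theta_n .$$

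Under $\hat\theta_n$, the probability of hitting an added half space thus tends to zero, and so $R_{\hat\theta_n}(D^{(n)})\to0$. Under $\theta$, this probability tends to one. The rule then stops by time $T_n^{-1/2}$, and so $J_\theta(D^{(n)})\to f(0,x_0)$. Since $v_0>0$, statement (i) fails. □

## References

[1] Backhoff-Veraguas, J., Bartl, D., Beiglböck, M., and Eder, M. (2020). *All adapted topologies are equal.* Probability Theory and Related Fields **178**, pp. 1125-1172.

[2] Belomestny, D. (2011). *Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates.* Finance and Stochastics **15**, pp. 655-683.

[3] Darling, D. A., and Erdős, P. (1956). *A limit theorem for the maximum of normalized sums of independent random variables.* Duke Mathematical Journal **23**, pp. 143-155.

[4] Fromkorth, A., and Kohler, M. (2012). *On the consistency of regression based Monte Carlo methods for pricing Bermudan options in case of estimated financial models.* Preprint, Technische Universität Darmstadt.

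[5] Ibáñez, A., and Paraskevopoulos, I. (2010). *The sensitivity of American options to suboptimal exercise strategies.* Journal of Financial and Quantitative Analysis **45**, pp. 1563-1590.

[6] Kara, A. D., and Yüksel, S. (2020). *Robustness to incorrect system models in stochastic control.* SIAM Journal on Control and Optimization **58**, pp. 1144-1182.

[7] Lanconelli, E. (1975). *Sul problema di Dirichlet per equazioni paraboliche del secondo ordine a coefficienti discontinui.* Annali di Matematica Pura ed Applicata **106**, pp. 11-38.

[8] Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.

[9] Longstaff, F. A., and Schwartz, E. S. (2001). *Valuing American options by simulation: a simple least-squares approach.* Review of Financial Studies **14**, pp. 113-147.

[10] Petrovsky, I. (1935). *Zur ersten Randwertaufgabe der Wärmeleitungsgleichung.* Compositio Mathematica **1**, pp. 383-419.

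[11] Pradhan, S., and Yüksel, S. (2022). *Robustness of stochastic optimal control to approximate diffusion models under several cost evaluation criteria.* arXiv:2205.05894.

[12] Rigby, L., Frey, R., and Schlögl, E. (2026). *If not now, then when? Model risk in the optimal exercise of American options.* arXiv:2603.19984.

[13] Russo, D., Zeevi, A., and Zhang, T. (2021). *Learning to stop with surprisingly few samples.* arXiv:2102.10025.

[14] Tsitsiklis, J. N., and Van Roy, B. (1999). *Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives.* IEEE Transactions on Automatic Control **44**, pp. 1840-1851.
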